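# The exact parameter range of a composite extragradient-like algorithm for inverse-strongly monotone mappings and strictly pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-stage hybrid steepest descent algorithm in a Hilbert space. It seeks a common solution, assumed to exist, of a variational inequality for an $\alpha$-inverse-strongly monotone mapping and a fixed point problem for a $k$-strictly pseudocontractive mapping. The descent parameters tend to zero and have divergent sum, and the step sizes $\lambda_n$ and averaging coefficients $k_n$ have bounded variation. The two relaxation weights lie in $[0,1]$, the first being positive and not smaller than the second. Under these assumptions we determine exactly, boundary included, the compact parameter sets on which strong convergence is guaranteed. The range extends beyond the classical bounds $\lambda_n<2\alpha$ and $k_n\ge k$. For Jung's composite algorithm on a closed subspace, which is a special case, the supremum of the admissible step sizes is $(1+\sqrt2)\alpha$.

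*Key words and phrases.* Composite algorithm, inverse-strongly monotone mapping, strictly pseudocontractive mapping, variational inequality, long steps.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For a mapping $A$, we write
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The mapping $A$ is *$\alpha$-inverse-strongly monotone*, with $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. A mapping $T$ is *$k$-strictly pseudocontractive*, with $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y.$$
Equivalently, $I-T$ is $\frac{1-k}2$-inverse-strongly monotone.

Iterations converging to a point of $\Omega=VI(C,A)\cap Fix(T)$ were given for nonexpansive $T$ by Takahashi and Toyoda [17] and by Iiduka and Takahashi [12]. In 2015, Jung [13] used Yamada's hybrid steepest descent method [20] to design the algorithm
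$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_nP_C(x_n-\lambda_nAx_n),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nAy_n).\end{cases}\tag{1.1}$$
Here $C$ is a closed subspace, $T_n=k_nI+(1-k_n)T$, $V$ is Lipschitzian, and $F$ is Lipschitzian and strongly monotone. His Theorem 3.2 gives strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$,
$$0<c\le\lambda_n\le d<2\alpha,\qquad k\le k_n\le r=\lim k_n<1,\qquad \sup\beta_n<1,$$
and all four control sequences have bounded variation. These bounds make both factors $T_n$ and $I-\lambda_nA$ nonexpansive. For averaged mappings, and more generally for strongly nonexpansive sequences, variation conditions are known to be dispensable; see [2, 15].

Larger parameters have been reached through the calculus of conically averaged mappings, due to Bartz, Dao and Phan [4] and Giselsson and Moursi [10]; see also [6, 7]. To describe it, put
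$$a=\frac{\lambda}{2\alpha},\qquad t=\frac{1-k'}{1-k},\qquad b(a,t)=\frac{1-at}{a+t-2at}\quad(at<1).\tag{1.2}$$
The product of $I-\lambda A$ and $k'I+(1-k')T$ is conically $1/b(a,t)$-averaged. Hence it can be iterated with relaxation weights $\delta<b(a,t)$ [4, Propositions 2.5 and 2.9]. If a projection is added as a third factor, the calculus gives $\delta<2-1/b(a,t)$. For $T=I$ it gives the familiar range $\lambda<4\alpha$, $\delta<2-\lambda/(2\alpha)$ [3, 9]. In these results each relaxed step is nonexpansive. They therefore do not enlarge the range of (1.1), whose first stage is unrelaxed.

In this paper, we show that the second stage can compensate for an expansive first stage, and we find exactly how much. For two successive weights $0\le\beta\le\delta\le1$ with $\delta>0$, the condition is
$$at<1,\qquad \frac{\delta^2+\beta^2}{\delta+\beta}\le b(a,t),\tag{1.3}$$
except that the two sides of the last inequality may not both equal $1$. Theorem 3.2 proves sufficiency on compact parameter sets, with bounded variation required only of $\lambda_n$ and $k_n$. Theorem 3.3 proves necessity.

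Provided the projection is applied last, the range for arbitrary closed convex sets is the same as for $C=H$. Algorithm (1.1) is covered, in Jung's setting, by Corollary 3.5.

The idea of offsetting long steps by short ones is known for gradient descent [11]. Our proof rests on an energy that decreases over the two stages together. It is akin to the sum of a squared distance and Fukushima's gap function [8], which has been used for projected dynamical systems [18], and to the Bregman-type energy of Abbas and Attouch [1]. An energy independent of the relaxation weight also occurs in the study of Douglas–Rachford splitting in [14].

## 2. Preliminaries and lemmas

We use the following standard facts; see [5].

- $w=P_Cx$ if and only if $w\in C$ and $\langle x-w,y-w\rangle\le0$ for all $y\in C$.
- If $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$. This is the demiclosedness principle for the nonexpansive mapping $kI+(1-k)T$.
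- (Minty's lemma.) A point $z\in C$ belongs to $VI(C,A)$ if and only if $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.

In particular, $\Omega$ is closed and convex. The letter $K$ denotes positive constants that may change from line to line.

**Lemma 2.1** (Xu [19]). *Let $s_n\ge0$ and $s_{n+1}\le(1-c_n)s_n+c_nd_n+\varepsilon_n$. Suppose that $c_n\in[0,1]$, $\sum c_n=\infty$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. If $d\ge0$ and $\limsup d_n\le d$, then $\limsup s_n\le d$.*

The case $d>0$ follows from the usual case $d=0$ applied to $(s_n-d)_+$.

For $b>0$ we define a quadratic form on $H\times H$ by
$$Q_b(x,u)=2\langle x,u\rangle-b\|u\|^2.$$
The first inequality of the next lemma is the composition rule of [4, 10].

**Lemma 2.2.** *Let $A,T:H\to H$ be $\alpha$-inverse-strongly monotone and $k$-strictly pseudocontractive, respectively. Let $\lambda>0$ and $k'<1$ satisfy $at<1$ in* (1.2)*. Put $T'=k'I+(1-k')T$ and $B=I-(I-\lambda A)T'$. For $x,x'\in H$, write*
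$$\Delta=x-x',\quad U=Bx-Bx',\quad Y=(I-T')x-(I-T')x',\quad Q=Q_{b(a,t)}(\Delta,U).$$
*Then:*

(a) *$Q\ge0$ and $\|Y\|^2\le K(\|U\|^2+Q)$;*

(b) *if $b(a,t)\ne1$, then $\|U\|^4\le K\|\Delta\|^2Q$.*

*The constants are locally uniform in $(a,t)$.*

*Proof.* Put $p_1=1/a-1$ and $p_2=1/t-1$. Then $p_1+p_2\ge2/\sqrt{at}-2>0$ and $b(a,t)=1+p_1p_2/(p_1+p_2)$. Let $X=U-Y=\lambda(AT'x-AT'x')$. The hypotheses on $A$ and $T$ say that
$$J_1=2\langle\Delta-Y,X\rangle-(1+p_1)\|X\|^2\ge0,\qquad J_2=2\langle\Delta,Y\rangle-(1+p_2)\|Y\|^2\ge0.$$
With $W=p_1X-p_2Y$, expansion gives
$$Q=J_1+J_2+\frac{\|W\|^2}{p_1+p_2},\qquad Y=\frac{p_1U-W}{p_1+p_2}.$$
This proves (a).

In case (b) we have $p_1p_2\ne0$. The vectors $X,Y,W$ have norm at most $K\|\Delta\|$. Substituting $X=(p_2Y+W)/p_1$, we find
$$p_1J_1-p_2J_2=-\frac{p_2(p_1+p_2)}{p_1}\|Y\|^2+O(\|\Delta\|\,\|W\|).$$
Now $J_i\le Q\le K\|\Delta\|\sqrt Q$ and $\|W\|\le K\sqrt Q$. Hence $\|Y\|^2\le K\|\Delta\|\sqrt Q$, and so $\|U\|^2\le K(\|Y\|^2+\|W\|^2)\le K\|\Delta\|\sqrt Q$. □

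In the rest of this section, $B:H\to H$ is Lipschitzian, $Q=Q_b$, and
$$Q(x-x',Bx-Bx')\ge0\quad\forall x,x'\in H.\tag{2.1}$$
We put $S=P_C(I-B)$ and $R_\sigma=(1-\sigma)I+\sigma S$, and we assume that $S0=0$. With each $x\in H$ we associate
$$w=Sx,\qquad u=Bx-B0,\qquad v=x-u-w,$$
$$e=Q(x,u),\qquad f=\langle B0,w\rangle,\qquad \varphi=\langle v-B0,w\rangle.$$
The vectors $w,u,v$ are Lipschitzian functions of $x$ that vanish at $0$. Since $v-B0=x-Bx-w$,
$$\langle v-B0,y-w\rangle\le0\quad\forall y\in C.\tag{2.2}$$
Thus $e,f,\varphi\ge0$. Define
$$E(x)=\|w\|^2+e+2\varphi,\qquad N(x)=e+2\varphi+2f=e+2\langle v,w\rangle .$$
Expanding $\|x-u\|^2=\|w+v\|^2$, we obtain
$$E(x)=\|x\|^2+(1-b)\|u\|^2-\|v\|^2-2f.\tag{2.3}$$
In particular, $0\le E(x)\le K\|x\|^2$. For $0\le\beta\le\delta\le1$ with $\delta>0$, let
$$m=m(\delta,\beta)=\frac{\delta^2+\beta^2}{\delta+\beta},\qquad\theta=\delta-m=\frac{\beta(\delta-\beta)}{\delta+\beta}\in[0,\beta].$$

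The following lemma is the key to the paper.

**Lemma 2.3.** *Suppose that $b\ge m$. Let $z_1\in H$, $z_2=R_\delta z_1$ and $z_3=R_\beta z_2$, and mark the quantities associated with $z_i$ by the subscript $i$. Then there is a number $D\ge\delta e_1+\beta N(z_2)$ such that*
$$E(z_3)\le E(z_1)-D.\tag{2.4}$$
*If moreover $\delta\ge\delta_0>0$ and*
$$\|Bx-Bx'\|^4\le K_0\|x-x'\|^2Q(x-x',Bx-Bx')\quad\forall x,x'\in H,\tag{2.5}$$
*then $L=(D\|z_1\|^2)^{1/4}$ satisfies*
$$\|u_1\|\le KL,\qquad\|v_3\|\le(1-\delta_0)\|v_1\|+KL.\tag{2.6}$$
*Here $K$ depends only on $\delta_0$, $K_0$ and the Lipschitz constant of $B$.*

*Proof.* Put $\sigma_1=\delta$ and $\sigma_2=\beta$. For $i=1,2$, define $s_i$ and $h_i$ by
$$u_{i+1}=(1-\sigma_i)u_i+\sigma_is_i,\qquad v_{i+1}=(1-\sigma_i)v_i+h_i,$$
taking $s_2=u_2$ if $\beta=0$. Then
$$w_{i+1}=w_i-\sigma_is_i-h_i.\tag{2.7}$$
Let $\Gamma_i=(z_i-w_i,u_i-s_i)$ and $\pi_i=Q(\Gamma_i)$. We have $\sigma_i\Gamma_i=(z_i-z_{i+1},u_i-u_{i+1})$, and $\pi_2=0$ if $\beta=0$. So (2.1) gives
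$$\pi_1\ge0,\qquad\pi_2\ge0,\qquad Q(\delta\Gamma_1+\beta\Gamma_2)\ge0.$$

We first estimate a single stage, writing $\sigma=\sigma_i$. Since $(z_{i+1},u_{i+1})=(1-\sigma)(z_i,u_i)+\sigma(w_i,s_i)$,
$$e_{i+1}=(1-\sigma)e_i+\sigma Q(w_i,s_i)-\sigma(1-\sigma)\pi_i.$$
By (2.7),
$$\|w_{i+1}\|^2+2\langle h_i,w_{i+1}\rangle+\|h_i\|^2=\|w_i\|^2-\sigma Q(w_i,s_i)+\sigma(\sigma-b)\|s_i\|^2.$$
By (2.2) we have $\langle v_i,w_{i+1}\rangle\le\varphi_i+f_{i+1}$, and therefore
$$\langle h_i,w_{i+1}\rangle\ge\varphi_{i+1}-(1-\sigma)\varphi_i+\sigma f_{i+1}.$$
These three relations yield
$$E(z_{i+1})\le E(z_i)-\sigma(e_i+2\varphi_i+2f_{i+1})-\sigma(1-\sigma)\pi_i-\|h_i\|^2+\sigma(\sigma-b)\|s_i\|^2.\tag{2.8}$$

The last term may be positive for $i=1$, so we couple the two stages. Put $d=s_1-s_2$. Then
$$(\delta s_1+h_1,\,d)=(w_1-w_2,\,d)=\Gamma_2-(1-\delta)\Gamma_1.$$
As $Q$ is a quadratic form,
$$\delta\beta\,Q(\Gamma_2-(1-\delta)\Gamma_1)+(1-\delta)Q(\delta\Gamma_1+\beta\Gamma_2)=(\delta+\beta-\delta\beta)\big[\delta(1-\delta)\pi_1+\beta\pi_2\big].$$
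Discard the second term, which is nonnegative, and multiply by $\frac{\delta-\beta}{\delta(\delta+\beta)}$. The factor in front of the bracket becomes $1-\beta/\delta-\theta\le1-\beta-\theta$. Hence
$$\theta\,Q(\delta s_1+h_1,d)\le\delta(1-\delta)\pi_1+\beta(1-\beta)\pi_2-\theta\beta\pi_2.\tag{2.9}$$

Next, we have the identity
$$\begin{aligned}&\delta(\delta-b)\|s_1\|^2+\beta(\beta-b)\|s_2\|^2-\|h_1\|^2-\theta\,Q(\delta s_1+h_1,d)\\&\qquad=-\|h_1+\theta d\|^2-(b-m)\big(\delta\|s_1\|^2+\beta\|s_2\|^2-\theta\|d\|^2\big).\end{aligned}\tag{2.10}$$
Indeed, both sides are affine in $b$ with the same slope. At $b=m$, equality follows from $\delta(\delta-m)=-\beta(\beta-m)=\delta\theta$ and $\|s_1\|^2-\|s_2\|^2=2\langle s_1,d\rangle-\|d\|^2$. The last bracket in (2.10) is nonnegative, because
$$\delta\|s_1\|^2+\beta\|s_2\|^2\ge\frac{\delta\beta}{\delta+\beta}\|d\|^2\ge\theta\|d\|^2.$$

Add (2.8) for $i=1,2$, and use (2.9), (2.10) and $\delta f_2\ge\beta f_2$. This gives (2.4) with
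$$D=\delta e_1+\beta N(z_2)+\theta\beta\pi_2+\|h_1+\theta d\|^2+\|h_2\|^2.$$

Now assume (2.5), and note that $\|z_2\|,\|w_2\|\le K\|z_1\|$. Applying (2.5) to the pairs $(z_1,0)$ and $(z_2,0)$ gives $\|u_1\|\le KL$ and $\beta\|u_2\|\le KL$. Applying it to $(z_2,z_3)$ gives $\|u_2-s_2\|^4\le K\|z_1\|^2\pi_2$. Since $\theta^4\le\theta\beta$, it follows that $\theta\|u_2-s_2\|\le KL$. Thus
$$\theta\|d\|\le\frac{\theta}{\delta_0}(\|u_1\|+\|u_2\|)+\theta\|u_2\|+\theta\|u_2-s_2\|\le KL.$$
Also $D\le E(z_1)\le K\|z_1\|^2$, so $\sqrt D\le KL$. Hence $\|h_1\|+\|h_2\|\le KL$. Finally,
$$\|v_3\|\le(1-\delta)\|v_1\|+\|h_1\|+\|h_2\|,$$
which proves (2.6). □

**Lemma 2.4.** *For $\sigma\in[0,1]$, let $\Psi(x)=E(R_\sigma x)-\|x\|^2+\sigma N(x)$. Then*
$$\Psi(x')-\Psi(x)\le K\|x-x'\|\big(\|u(x)\|+\|v(x)\|+\|x-x'\|\big),$$
*where $K$ depends only on an upper bound for $b$ and on the Lipschitz constant of $B$.*

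*Proof.* By (2.3) and $x-w=u+v$,
$$\|R_\sigma x\|^2=\|x\|^2-\sigma N(x)+\sigma\big[(1-b)\|u\|^2-\|v\|^2-(1-\sigma)\|u+v\|^2\big].$$
Apply (2.3) once more, at $R_\sigma x$. It shows that $\Psi(x)+2f(R_\sigma x)$ is a quadratic form in $u(x)$, $v(x)$, $u(R_\sigma x)$ and $v(R_\sigma x)$. These four vectors are Lipschitzian in $x$. Their norms are at most $K(\|u(x)\|+\|v(x)\|)$, since $R_\sigma x-x=-\sigma(u+v)$. So this part of $\Psi$ obeys the stated bound.

For the remaining part, (2.2) gives $f(z)-f(z')\le\langle v(z),Sz-Sz'\rangle$. Take $z=R_\sigma x$ and $z'=R_\sigma x'$. □

## 3. Main results

Our standing hypotheses are as follows.

- $A:H\to H$ is $\alpha$-inverse-strongly monotone, and $T:H\to H$ is $k$-strictly pseudocontractive.
- $\Omega=VI(C,A)\cap Fix(T)\ne\emptyset$.
- $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and $V:H\to H$ is $l$-Lipschitzian.
- $\mu>0$, $\gamma\ge0$ and $\nu:=\mu\eta-\gamma l>0$.

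The mapping $G=\mu F-\gamma V$ is Lipschitzian and $\nu$-strongly monotone. So there is a unique $q\in\Omega$ with
$$\langle Gq,p-q\rangle\ge0\quad\forall p\in\Omega.\tag{3.1}$$

**Algorithm 3.1.** Let $\lambda_n>0$, $k_n<1$, $\alpha_n\in[0,1)$, $0<\delta_n\le1$ and $0\le\beta_n\le\delta_n$. Put $T_n=k_nI+(1-k_n)T$ and $S_n=P_C(I-\lambda_nA)T_n$. Starting from any $x_1\in H$, compute
$$\begin{cases}z_n=(1-\delta_n)x_n+\delta_nS_nx_n,\\ y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)z_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n.\end{cases}$$

We write $a_n=\lambda_n/(2\alpha)$ and $t_n=(1-k_n)/(1-k)$, and we set
$$\mathcal P=\{(a,t,\delta,\beta):a,t>0,\ 0<\delta\le1,\ 0\le\beta\le\delta\},$$
$$\mathcal R=\{(a,t,\delta,\beta)\in\mathcal P:\ at<1,\ m(\delta,\beta)\le b(a,t),\ \text{and }m(\delta,\beta)<1\text{ if }b(a,t)=1\}.$$
Note that $b(a,t)=1$ exactly when $a=1$ or $t=1$, and that $m(\delta,\beta)=1$ exactly when $\delta=1$ and $\beta\in\{0,1\}$.

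**Theorem 3.2.** *Suppose that*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *for all large $n$, the points $(a_n,t_n,\delta_n,\beta_n)$ lie in a fixed compact subset of $\mathcal R$;*

(iii) *$\sum(|\lambda_{n+1}-\lambda_n|+|k_{n+1}-k_n|)<\infty$.*

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the solution $q$ of* (3.1).

*Proof.* After a translation we may assume that $q=0$. Put $B_n=I-(I-\lambda_nA)T_n$. Then $S_n=P_C(I-B_n)$, $S_n0=0$ and $B_n0=\lambda_nA0$. All estimates below are for large $n$, with constants independent of $n$. In particular $\delta_n\ge\delta_0>0$, and the mappings $B_n$ are uniformly Lipschitzian.

**Step 1.** We choose numbers $b_n$ of bounded variation, with $m(\delta_n,\beta_n)\le b_n\le b(a_n,t_n)$, such that $B_n$ and $Q_{b_n}$ satisfy (2.1) and (2.5) with a uniform constant $K_0$.

By (ii) and (iii), $(a_n,t_n)$ converges to some $(a,t)$ with $a,t>0$ and $at<1$. If $b(a,t)\ne1$, take $b_n=b(a_n,t_n)$ and use Lemma 2.2.

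If $b(a,t)=1$, then (ii) gives $\limsup m(\delta_n,\beta_n)<1$. Let $b_n$ be a constant strictly between this upper limit and $1$. Then $b(a_n,t_n)-b_n$ is bounded away from $0$. In the notation of Lemma 2.2, it follows that $\|U\|^2\le KQ_{b_n}(\Delta,U)$. Together with $\|U\|\le K\|\Delta\|$, this gives (2.5).

Let $u_n(\cdot),v_n(\cdot),e_n(\cdot),E_n,N_n$ be the functions of Section 2 for $B_n$ and $b_n$. The sequence
$$\varepsilon_n=|\lambda_{n+1}-\lambda_n|+|k_{n+1}-k_n|+|b_{n+1}-b_n|$$
is summable, and $\|B_{n+1}x-B_nx\|\le K\varepsilon_n(1+\|x\|)$. Hence
$$\|v_{n+1}(x)-v_n(x)\|\le K\varepsilon_n(1+\|x\|),\qquad|E_{n+1}(x)-E_n(x)|\le K\varepsilon_n(1+\|x\|)^2.\tag{3.2}$$

**Step 2.** We show that if $x_n\rightharpoonup z$ along a subsequence on which $u_n(x_n)$, $v_n(x_n)$ and $e_n(x_n)$ tend to $0$, then $z\in\Omega$. In particular, $\langle G0,z\rangle\ge0$.

All limits in this step are taken along the subsequence. Since $b_n\le b(a_n,t_n)$, Lemma 2.2(a) with $x'=0$ gives $x_n-T_nx_n\to0$. Hence $x_n-Tx_n\to0$ and $Tz=z$.

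The points $w_n=S_nx_n\in C$ satisfy $x_n-w_n\to0$, so $z\in C$. For $y\in C$,
$$\langle T_nx_n-\lambda_nAT_nx_n-w_n,\ y-w_n\rangle\le0.$$
Since $T_nx_n-w_n\to0$ and $\inf\lambda_n>0$, we get $\liminf\langle Aw_n,y-w_n\rangle\ge0$. Monotonicity gives $\langle Ay,y-z\rangle\ge0$, and Minty's lemma gives $z\in VI(C,A)$.

**Step 3.** We derive recursions for the energy and the residuals. Boundedness is not yet known, so we put
$$M_n=1+\max_{j\le n}\|x_j\|,\qquad\rho_n=\|u_n(x_n)\|+\|v_n(x_n)\|.$$
We have $y_n=z_n+\alpha_ng_n$, where $g_n=-Gx_n+\mu(Fx_n-Fz_n)$. The vectors $z_n,y_n,g_n,x_{n+1}$ have norm at most $KM_n$. Moreover,
$$\|x_n-z_n\|\le\rho_n,\qquad\|u_n(z_n)\|+\|v_n(z_n)\|\le K\rho_n.$$

Apply Lemma 2.3 to the points $x_n$, $z_n$ and $\tilde x_n=(1-\beta_n)z_n+\beta_nS_nz_n$, and call the resulting number $D_n$. Put
$$D_n'=D_n-\beta_nN_n(z_n)+\beta_nN_n(y_n).$$
Then
$$D_n'\ge\delta_0e_n(x_n),\qquad|D_n'-D_n|\le K\alpha_nM_n^2,\qquad D_n\le E_n(x_n).\tag{3.3}$$
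Lemma 2.4 with $\sigma=\beta_n$, $x=z_n$ and $x'=y_n$, combined with (2.4), gives
$$E_n(x_{n+1})\le E_n(x_n)-D_n'+\|y_n\|^2-\|z_n\|^2+K\alpha_nM_n(\rho_n+\alpha_nM_n).$$
By the strong monotonicity of $G$,
$$\|y_n\|^2-\|z_n\|^2\le-2\nu\alpha_n\|x_n\|^2-2\alpha_n\langle G0,x_n\rangle+K\alpha_nM_n(\rho_n+\alpha_nM_n).$$
Also $2\nu\|x_n\|^2\ge cE_n(x_n)$ for a constant $c\in(0,1]$.

Now normalize by setting
$$\mathcal E_n=\frac{E_n(x_n)}{M_n^2},\qquad\mathcal D_n=\frac{D_n'}{M_n^2},\qquad\bar u_n=\frac{\|u_n(x_n)\|}{M_n},\qquad\bar v_n=\frac{\|v_n(x_n)\|}{M_n}.$$
Using (3.2) and $M_{n+1}\ge M_n$, we obtain
$$\mathcal E_{n+1}\le(1-c\alpha_n)\mathcal E_n-\mathcal D_n+\alpha_n\chi_n+K\alpha_n^2+K\varepsilon_n,\tag{3.4}$$
where $\chi_n=-2\langle G0,x_n\rangle/M_n^2+K(\bar u_n+\bar v_n)$ is a bounded sequence. Similarly, (2.6), (3.2), (3.3) and $\|x_{n+1}-\tilde x_n\|\le K\alpha_nM_n$ give
$$\bar u_n\le K(\mathcal D_n+\alpha_n)^{1/4},\qquad\bar v_{n+1}\le(1-\delta_0)\bar v_n+K(\mathcal D_n+\alpha_n)^{1/4}+K\varepsilon_n.\tag{3.5}$$

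**Step 4.** We show that for every $\omega>0$ there is $K_1>0$ such that
$$\chi_n\le\omega+K_1(\bar v_n+\mathcal D_n)\quad\text{for all large }n.\tag{3.6}$$

Suppose not. Since $\chi_n$ is bounded, there is a subsequence on which $\chi_n>\omega$ and $\bar v_n+\mathcal D_n\to0$. On this subsequence $\bar u_n\to0$ by (3.5), and $e_n(x_n)/M_n^2\to0$ by (3.3).

If $M_n\to\infty$, then $\chi_n\to0$ on the subsequence, a contradiction. If $M_n$ is bounded, pass to a weakly convergent further subsequence. Step 2 then gives $\limsup\chi_n\le0$ on it, again a contradiction.

**Step 5.** We show that $\mathcal E_n\to0$.

Fix $\omega>0$, take $K_1$ from (3.6), and put $r_n=(\bar v_n-\omega/K_1)_+$. By Young's inequality, there is $K_2>0$ such that, for large $n$,
$$K(\mathcal D_n+\alpha_n)^{1/4}+K\varepsilon_n\le\delta_0\omega/K_1+K_2\mathcal D_n.$$
Therefore
$$r_{n+1}\le(1-\delta_0)r_n+K_2\mathcal D_n,\qquad\chi_n\le2\omega+K_1(r_n+\mathcal D_n).$$
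Let $\Phi_n=\mathcal E_n+r_n/(2K_2)$. By (3.4) and $\alpha_n\to0$, for large $n$ we have
$$\begin{aligned}\Phi_{n+1}&\le(1-c\alpha_n)\mathcal E_n+\Big(\frac{1-\delta_0}{2K_2}+K_1\alpha_n\Big)r_n-\Big(\frac12-K_1\alpha_n\Big)\mathcal D_n+3\omega\alpha_n+K\varepsilon_n\\&\le(1-c\alpha_n)\Phi_n+3\omega\alpha_n+K\varepsilon_n.\end{aligned}$$
Lemma 2.1 gives $\limsup\mathcal E_n\le3\omega/c$. As $c$ does not depend on $\omega$, the claim follows.

**Step 6.** We show that $x_n\to0$.

By (3.3) and Step 5, $\mathcal D_n\to0$. Then (3.5) gives $\bar u_n\to0$ and $\bar v_n\to0$. Since $\|S_nx_n\|^2\le E_n(x_n)$,
$$\|x_n\|/M_n\le\sqrt{\mathcal E_n}+\bar u_n+\bar v_n\to0.$$
If $M_n$ were unbounded, we would have $\|x_n\|=M_n-1$ for infinitely many $n$, and the left side would tend to $1$ along them. So $M_n$ is bounded, and $x_n\to0=q$. □

No point can be added to $\mathcal R$.

**Theorem 3.3.** *Let $\alpha>0$, $k\in[0,1)$ and $(a,t,\delta,\beta)\in\mathcal P\setminus\mathcal R$. Let $(a_n,t_n,\delta_n,\beta_n)=(a,t,\delta,\beta)$ for all $n$. Then there are data satisfying the standing hypotheses, with $C=H=\mathbb R^2$, a sequence $\{\alpha_n\}$ satisfying* (i)*, and a starting point for which $\{x_n\}$ does not converge to $q$.*

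*Consequently, a compact set $\mathcal K\subset\mathcal P$ guarantees convergence to $q$, for all data and all controls in $\mathcal K$ satisfying* (i) *and* (iii)*, if and only if $\mathcal K\subset\mathcal R$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and take $F=I$ and $\mu=\gamma=1$. Let $A$ and $I-T$ be multiplication by
$$\frac{1-e^{i\omega_1}}{2\alpha}\qquad\text{and}\qquad\frac{1-e^{i\omega_2}}{1-k},$$
respectively. These mappings satisfy the standing hypotheses. If one of the two numbers is nonzero, then $\Omega=\{0\}$ and $q=0$. The mapping $S_n$ is multiplication by
$$1-B=(1-a+ae^{i\omega_1})(1-t+te^{i\omega_2}).$$

*Case 1: either $at<1$ and $b(a,t)<m$, or $at\ge1$ and $(a,t)\ne(1,1)$.* With $p_1,p_2$ as in Lemma 2.2, put
$$\Lambda(\xi)=1+p_1\xi^2+p_2(1-\xi)^2,\qquad\xi\in\mathbb R.$$
If $p_1+p_2>0$, then $\min\Lambda=(1-at)/(a+t-2at)<m$. Otherwise $\inf\Lambda=-\infty$, because $(p_1,p_2)\ne(0,0)$. So we can fix $\xi$ with $\Lambda(\xi)<m$.

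Take $\omega_1=-\epsilon\xi/a$ and $\omega_2=-\epsilon(1-\xi)/t$. Then $B=i\epsilon+\frac12\epsilon^2\Lambda(\xi)+O(\epsilon^3)$, and
$$|(1-\delta B)(1-\beta B)|^2=1+\epsilon^2(\delta+\beta)(m-\Lambda(\xi))+O(\epsilon^3)>1$$
for small $\epsilon>0$. With $V=0$ we have $x_{n+1}=(1-\alpha_n)(1-\delta B)(1-\beta B)x_n$. Hence $|x_n|\to\infty$ whenever $x_1\ne0$ and $\alpha_n\to0$.

*Case 2: $a=t=1$.* Take $\omega_1=\omega_2=\pi$, so that $S_n=I$. With $V\equiv1$ and $x_1=1$, we get $x_n=1$ for all $n$.

*Case 3: $at<1$ and $b(a,t)=m=1$.* Here $\delta=1$, $\beta\in\{0,1\}$, and one of $a,t$ equals $1$. Choose the corresponding angle to be $\pi$ and the other to be $0$, so that $S_n=-I$. Let $V\equiv1$.

If $\beta=1$, then $x_1=-1$ gives $x_n=-1$ for all $n$. If $\beta=0$, take $\alpha_n=0$ for odd $n$ and $\alpha_n=1/n$ for even $n$. Then $x_1=1$ gives $x_n=(-1)^{n-1}$. □

The last example is of the kind used by Suzuki [16] to show that (i) alone does not suffice for Halpern's iteration. Jung's hypotheses allow this exceptional case, at the price of a variation condition on $\alpha_n$. So that our results contain his theorem in full, we record the following complement. Its proof follows the pattern of [13].

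**Proposition 3.4.** *The conclusion of Theorem 3.2 remains true if* (ii) *is replaced by*

(ii′) *$\delta_n=1$, $\sup\beta_n<1$, the points $(a_n,t_n)$ lie in a compact subset of $(0,1]^2\setminus\{(1,1)\}$, and $\sum(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|)<\infty$.*

*Proof.* Let $q=0$ and $b_n=b(a_n,t_n)\ge1$. By (2.1), $S_n$ is nonexpansive. For large $n$, the mapping $x_n\mapsto x_{n+1}$ is Lipschitzian with constant
$$\alpha_n\gamma l+(1-2\alpha_n\mu\eta+\alpha_n^2\mu^2\kappa^2)^{1/2}\le1-\nu\alpha_n/2.$$
It sends $0$ to a point of norm at most $\alpha_n\|G0\|$. Hence $\{x_n\}$ is bounded. By the variation conditions,
$$\|x_{n+2}-x_{n+1}\|\le(1-\nu\alpha_{n+1}/2)\|x_{n+1}-x_n\|+\varepsilon_n'$$
with $\sum\varepsilon_n'<\infty$. So $x_{n+1}-x_n\to0$ by Lemma 2.1.

Here $z_n=S_nx_n$ and $y_n-z_n\to0$. Thus $\|x_{n+1}-z_n\|\le\beta_n\|x_n-z_n\|+o(1)$, and it follows that $x_n-z_n\to0$. By (2.3),
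$$e_n(x_n)+\|v_n(x_n)\|^2\le\|x_n\|^2-\|z_n\|^2\to0,$$
and then $u_n(x_n)\to0$ as well. The argument of Step 2 gives $\liminf\langle G0,x_n\rangle\ge0$. Finally,
$$\|x_{n+1}\|^2\le\|y_n\|^2\le(1-2\nu\alpha_n)\|x_n\|^2-2\alpha_n\langle G0,x_n\rangle+o(\alpha_n),$$
and Lemma 2.1 applies. □

We now return to (1.1).

**Corollary 3.5.** *Let $C$ be a closed subspace. Let $A:C\to H$ and $T,F,V:C\to C$ satisfy the standing hypotheses on $C$. Let $x_1\in C$, $\lambda_n>0$, $k_n<1$, $\alpha_n\in[0,1)$ and $\beta_n\in[0,1]$. Assume* (i)*,* (iii)*, and either* (ii) *or* (ii′)*, with $\delta_n=1$. Then the sequence generated by* (1.1) *converges strongly to $q$. Under* (i) *and* (iii) *alone, the range in* (ii) *cannot be enlarged.*

*Proof.* We work in the Hilbert space $C$ and exchange the roles of the two mappings. The mapping $P_CA$ is $\alpha$-inverse-strongly monotone on $C$, and its set of zeros is $VI(C,A)$. Put
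$$A'=I-T,\quad\lambda_n'=1-k_n,\qquad T'=I-2\alpha P_CA,\quad k_n'=1-\frac{\lambda_n}{2\alpha}.$$
Then $A'$ is $\frac{1-k}2$-inverse-strongly monotone, $T'$ is nonexpansive, and $VI(C,A')\cap Fix(T')=\Omega$. On $C$ we have
$$(I-\lambda_n'A')\big(k_n'I+(1-k_n')T'\big)=T_nP_C(I-\lambda_nA).$$
So (1.1) is Algorithm 3.1 for the primed data, with $a_n$ and $t_n$ interchanged. All our conditions are symmetric in $a_n$ and $t_n$, which proves convergence.

In the examples of Theorem 3.3, $C=H$ and $A$ commutes with $T$. They therefore apply to (1.1) as well. □

**Corollary 3.6.** *In Algorithm 3.1, let $T=I$. Assume* (i)*, $\inf\delta_n>0$, $\inf\lambda_n>0$, $\sum|\lambda_{n+1}-\lambda_n|<\infty$ and*
$$\limsup_{n\to\infty}\lambda_n\frac{\delta_n^2+\beta_n^2}{\delta_n+\beta_n}<2\alpha.$$
*Then $\{x_n\}$ converges strongly to $q$. The bound $2\alpha$ cannot be increased.*

*Proof.* The iteration does not depend on $k_n$, so we may take $t_n=t$ for any constant $t>0$. As $t\to0$, $b(a_n,t)\to1/a_n$ uniformly in $n$. Hence (ii) holds for small $t$.

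For constant parameters with $\lambda m>2\alpha$, use Case 1 of Theorem 3.3 with $\xi=1$. Then $T=I$ and $\Lambda(1)=1/a<m$. □

**Remark 3.7.** 1) Corollary 3.5 contains [13, Theorem 3.2], whose hypotheses imply (i), (ii′) and (iii). It improves that theorem in the following respects.

(a) *The step size may exceed $2\alpha$.* For constant parameters with $t<1$ and $0<\beta<1$, the exact range for (1.1) is
$$0<\lambda\le2\alpha\,\frac{1-mt}{m+t-2mt},\qquad m=\frac{1+\beta^2}{1+\beta}.$$
The right side is always greater than $2\alpha$. It equals $7\alpha/3$ when $t=\beta=1/2$. It tends to its supremum $(1+\sqrt2)\alpha$ when $\beta=\sqrt2-1$ and $t\to0$.

(b) *The coefficient $k_n$ may be smaller than $k$.* This follows from the symmetry in $a$ and $t$. For example, $\lambda=\alpha$ and $\beta=1/2$ allow $1-k_n=\frac76(1-k)$.

(c) *No variation condition on $\alpha_n$ or $\beta_n$ is needed under* (ii). Jung's hypotheses imply (ii) unless $k_n\equiv k$ and $\beta_n\to0$. Theorem 3.3 shows that this exception is unavoidable.

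(d) *The restrictions $\mu<2\eta/\kappa^2$ and $\gamma l<\tau$ are replaced by $\gamma l<\mu\eta$.* Here $\tau\le\mu\eta$ is the constant of [13, Lemma 2.6].

2) With $F=I$, $\mu=1$ and $V=0$, the limit in each convergence result above is the point of minimum norm in $\Omega$.

3) When $C$ is not a subspace, our results concern the order $P_C(I-\lambda_nA)T_n$, with $A$ and $T$ defined on all of $H$. We make no claim about the reverse order in that case. Nor do we claim that condition (iii) is necessary.
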